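# RESOLVENTS OF 6-CYCLICALLY MONOTONE BIFUNCTIONS ARE ASYMPTOTICALLY NONSPREADING IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolvent of a monotone bifunction is nonspreading, but its iterates need not be. We ask whether one finite order of cyclic monotonicity makes all the iterates nonspreading, and we show that order six does. Let $f$ be a 6-cyclically monotone bifunction on a subset of an Hadamard space which vanishes on the diagonal and satisfies the range condition, and let $T$ be its resolvent with a fixed parameter. We prove that $d^2(T^ix,T^ny)+d^2(T^iy,T^nx)$ is nonincreasing in $i\in\{0,\dots,n\}$. Hence $T$ is asymptotically nonspreading and its orbits are self-contracted. Six is the least order that implies this monotonicity in $i$: it fails for the resolvent of a Lipschitz 5-cyclically monotone vector field on $\mathbb R^3$. For the asymptotically nonspreading property alone, order two is insufficient, and orders three to five are left open. We give applications to convex minimization and to nonlinear semigroups.

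**Key Words and Phrases:** Equilibrium problems, cyclically monotone bifunctions, resolvents, asymptotically nonspreading mappings, self-contracted sequences, CAT(0) space.

**2010 Mathematics Subject Classification:** 47H05, 47H09, 47H20, 47J25.

## 1. Introduction

A self-mapping $T$ of a subset $C$ of a metric space is called

(i) *nonspreading* (see [19, 20]) if
$$2d^2(Tx,Ty)\le d^2(Tx,y)+d^2(Ty,x)\quad\forall x,y\in C;$$

(ii) *asymptotically nonspreading* (see [22]) if $T^n$ is nonspreading for every $n\ge1$;

(iii) *generalized asymptotically nonspreading* (see [24]) if there are $\gamma<1$ and $\alpha,\beta:C\to[0,\gamma]$ with $0<\alpha+\beta\le1$ such that
$$d^2(T^nx,T^ny)\le\alpha(x)d^2(T^nx,y)+\beta(x)d^2(T^ny,x)\quad\forall x,y\in C,\ n\ge1.$$

Class (i) owes much of its interest to the fact that it contains resolvents. In Hadamard spaces this is known for monotone operators [19] and for monotone bifunctions [17, 18]. Classes (ii) and (iii) impose a condition on every iterate, and examples are harder to find.

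Izuchukwu and Mewomo [16] studied a viscosity scheme that combines resolvents of bifunctions with the powers of a mapping of class (iii). They recalled an example of such a mapping from [24] and constructed a second one. Both examples are discontinuous and satisfy $T^2=0$. On the other hand, conditions (i) and (ii) of [16, Theorem 3.1] together force $T$ to be nonexpansive. The nonexpansive mappings closest at hand in [16] are the resolvents, so it is natural to ask when these belong to class (ii) or (iii). Monotonicity is not enough.

**Example 1.1.** On $\mathbb R^2=\mathbb C$, the bifunction $f(x,y)=\langle \mathrm ix,y-x\rangle$ is monotone. Its resolvent with parameter $\lambda=1/\sqrt3$ is $T=(1+\mathrm i\lambda)^{-1}$, and $T^6=-\frac{27}{64}I$. For $x=1$ and $y=-1$,
$$|T^6x-T^6y|=\tfrac{54}{64}>\tfrac{37}{64}=|T^6x-y|=|T^6y-x|.$$
Thus $T$ is not even generalized asymptotically nonspreading.

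The standard scale between monotone operators and subdifferentials is cyclic monotonicity of finite order (see [1, 4, 5], and [14] for cyclically monotone bifunctions). Running a cycle backwards through two orbits shows that order $2n$ makes $T^n$ nonspreading (Remark 3.5). This argument needs every order to treat every $n$, which for maximal monotone operators leaves only subdifferentials. We therefore ask the following.

**Question 1.2.** Is there a single integer $k$ such that the resolvents of $k$-cyclically monotone bifunctions are asymptotically nonspreading?

We show that the answer is yes, with $k=6$, for bifunctions in Hadamard spaces that vanish on the diagonal and satisfy the range condition (R) below. In fact, Theorem 3.4 gives the stronger property
$$d^2(T^{i+1}x,T^ny)+d^2(T^{i+1}y,T^nx)\le d^2(T^ix,T^ny)+d^2(T^iy,T^nx),\quad 0\le i<n.\tag{1.1}$$
Summing over $i$ shows that $T^n$ is nonspreading. Taking $x=y$ shows that the orbits are *self-contracted*, that is, $d(T^ix,T^nx)$ is nonincreasing in $i\le n$. Self-contractedness of proximal sequences is known for convex and quasiconvex functions [10, 23]. Theorem 3.8 shows that (1.1) can fail at order five, already in $\mathbb R^3$. So six is exactly the order required for (1.1).

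The main step is to replace the backward walk along an orbit of any length by two edges (Proposition 3.3). The chains that we use are versions of Rockafellar's antiderivative and of the Fitzpatrick functions of finite order [5]. We estimate them by a discrete maximum principle. This estimate is related to the smoothing effect found by Brézis [8] for subdifferentials and by Baillon and Haddad [4] for linear angle-bounded operators.

## 2. Preliminaries

### 2.1. Geometry of Hadamard spaces

Throughout, $X$ is an Hadamard space, that is, a complete CAT(0) space. The only consequence of the curvature condition needed in Section 3 is the Cauchy–Schwarz inequality [7]:
$$\langle\overrightarrow{ab},\overrightarrow{ce}\rangle:=\tfrac12\big(d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\big)\le d(a,b)\,d(c,e).\tag{2.1}$$

### 2.2. Cyclic monotonicity and resolvent operators

Let $C\subset X$ be nonempty. By a *bifunction* we always mean a function $f:C\times C\to\mathbb R$ with $f(x,x)=0$ for all $x\in C$.

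**Definition 2.1.** A bifunction $f$ is *$k$-cyclically monotone* if
$$f(z_1,z_2)+\dots+f(z_{k-1},z_k)+f(z_k,z_1)\le0\quad\forall z_1,\dots,z_k\in C.$$

Order two is ordinary monotonicity. Since points may be repeated, each order implies the lower ones. An operator $A$ on a Hilbert space is $k$-cyclically monotone if $\sum_{i=1}^k\langle u_i,z_{i+1}-z_i\rangle\le0$ whenever $u_i\in Az_i$ and $z_{k+1}=z_1$. This property is preserved by sums and, as summation by parts shows, by inverses.

For $\lambda>0$ and $x\in X$, the resolvent $J^f_\lambda x$ consists of the points $w\in C$ with $\lambda f(w,z)+\langle\overrightarrow{xw},\overrightarrow{wz}\rangle\ge0$ for all $z\in C$. Equivalently,
$$2\lambda f(w,z)\ge d^2(w,z)+d^2(w,x)-d^2(x,z)\quad\forall z\in C.\tag{2.2}$$
We write $D(J_\lambda^f)$ for the set of $x$ at which such a point exists. The *range condition* is

**(R)** $\quad C\subset D(J^f_\mu)$ for every $\mu>0$.

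Sufficient conditions for (R) are given in [18] and [21, Theorem 5.2]. The latter are the standing assumptions of [16].

**Lemma 2.2.** Let $f$ be monotone and $\lambda>0$.

(i) $J_\lambda^f$ is single-valued and nonexpansive on its domain.

(ii) If $w=J^f_\lambda x$, $r=d(w,x)$ and $z\in C$, then
$$\lambda f(w,z)\ge-r\,d(w,z)\qquad\text{and}\qquad\lambda f(w,z)\ge r\,(r-d(x,z)).$$

*Proof.* Part (i) is well known (see [21]). If $w\in J_\lambda^fx$ and $w'\in J_\lambda^fx'$, adding two instances of (2.2) gives $d^2(w,w')\le\langle\overrightarrow{ww'},\overrightarrow{xx'}\rangle$, and (2.1) applies. For (ii), insert $d(x,z)\le r+d(w,z)$, respectively $d(w,z)\ge|d(x,z)-r|$, into (2.2). ∎

### 2.3. Facts from convex analysis

For a convex function $h:\mathbb R^d\to\mathbb R$, the directional derivative $h'(p;v)$ is sublinear in $v$ and jointly upper semicontinuous [25]. Hence
$$B_h(p,q):=h(q)-h(p)-h'(p;q-p)$$
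is nonnegative and lower semicontinuous. It vanishes exactly when $h$ is affine on $[p,q]$.

**Lemma 2.3.** [11] Let $C\subset\mathbb R^d$ be nonempty, compact and convex. If a bifunction $F$ on $C$ is upper semicontinuous in the first variable and convex in the second, then $F(w,\cdot)\ge0$ for some $w\in C$.

**Lemma 2.4.** (See [6, 9].) Let $A$ be a maximal monotone operator on a Hilbert space, and let $J_\lambda=(I+\lambda A)^{-1}$.

(i) Let $S(t)$ be the semigroup of the inclusion $\dot\gamma\in-A\gamma$. If $x\in\overline{D(A)}$, $\lambda_k\to0$ and $n_k\lambda_k\to t$, then $J_{\lambda_k}^{n_k}x\to S(t)x$.

(ii) For $\varepsilon>0$, the Yosida approximation $A_\varepsilon=(A^{-1}+\varepsilon I)^{-1}$ is everywhere defined and Lipschitz. For each $\lambda>0$, $(I+\lambda A_\varepsilon)^{-1}\to J_\lambda$ pointwise as $\varepsilon\to0$.

## 3. Analysis of the iterates of the resolvent

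### 3.1. Estimates along one orbit

In Lemmas 3.1 and 3.2, $f$ is a 3-cyclically monotone bifunction satisfying (R), $x_0\in C$ and $x_i=(J_1^f)^ix_0$. We fix $n\ge1$ and assume that
$$d(x_{n-1},x_n)=1.\tag{3.1}$$
By nonexpansiveness, $d(x_{i-1},x_i)\ge1$ for $1\le i\le n$. Summing (2.2) along the orbit therefore gives
$$\sum_{r=s+1}^t2f(x_r,z)\ge d^2(x_t,z)-d^2(x_s,z)+(t-s),\qquad0\le s<t\le n,\ z\in C.\tag{3.2}$$

The first lemma says that an orbit which still has unit speed at time $n$ must have moved far from its starting point.

**Lemma 3.1.** Let $c<1$ and $a\in\mathbb R$. Suppose that
$$d^2(x_0,x_h)\le ch^2+(1-c)ah\quad\text{for }1\le h\le n.$$
Then $a\ge n/2-1$.

*Proof.* The case $h=1$ gives $a\ge1$. Put
$$G(i,j)=d^2(x_i,x_j)-(i-j)^2,\qquad g_i=G(i-1,i),\qquad I_t(h)=\sum_{j=1}^hG(t-j,t)$$
for $0\le h\le t\le n$. Then $g_i\ge0$ for $1\le i\le n$, and $g_n=0$.

**Step 1.** We derive a difference inequality for $I$. By (2.2),
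$$2f(x_i,x_j)\ge G(i,j)-G(i-1,j)+g_i+2(i-j).$$
The terms $2(i-j)$ cancel around any cycle. Let $1\le h<t\le n$ and $s=t-h$. Apply 3-cyclic monotonicity to $x_s,x_t,x_r$ and sum over $r=s,\dots,t$. The three edges contribute, in order,
$$(h+1)\big[G(s,t)-G(s-1,t)+g_s\big],\qquad I_t(h)-I_{t-1}(h-1)+hg_t,\qquad G(s,t)+\sum_{r=s+1}^tg_r.$$
Their sum is nonpositive. Discard the nonnegative $g$-terms, and substitute $G(s,t)=I_t(h)-I_t(h-1)$ and $G(s-1,t)=I_t(h+1)-I_t(h)$. We obtain
$$2(h+2)I_t(h)\le(h+1)I_t(h+1)+(h+2)I_t(h-1)+I_{t-1}(h-1).\tag{3.3}$$
Define
$$U_t(h)=2+\frac{6I_t(h)}{(1-c)(h+1)(h+2)(h+3)}.$$
Then (3.3) becomes
$$2(h+2)(h+3)U_t(h)\le(h+3)(h+4)U_t(h+1)+h(h+2)U_t(h-1)+hU_{t-1}(h-1).\tag{3.4}$$
Note that the coefficients on the right add up to the one on the left.

**Step 2.** We show that
$$V_t(h)=\frac{12(a+3)}{3t+h+12}$$
satisfies the strict reverse of (3.4) for $1\le h<t$. With $L=3t+h+12$, the claim is
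$$\frac{(h+3)(h+4)}{L+1}>\frac{h(h+2)}{L-1}+\frac{4h}{L-4}.$$
After multiplication by $L+1$, it reads
$$h+12>\frac{2h(h+2)}{L-1}+\frac{20h}{L-4}.$$
Since $L\ge4h+15$, the right side is at most $h/2+5$, and the claim follows.

**Step 3.** We compare $U$ and $V$ on the set $1\le h\le t\le n$. By Steps 1 and 2, the maximum of $U-V$ is not attained where $2\le h<t$. If $h=1<t$, then (3.3) gives $I_t(2)\ge3I_t(1)=3g_t\ge0$. Hence $U_t(2)\ge U_t(1)$, while $V_t(2)<V_t(1)$. So the maximum is attained at a point with $h=t$.

Nonexpansiveness and the hypothesis give $G(t-j,t)\le G(0,j)\le(1-c)(aj-j^2)$. Therefore
$$U_t(t)\le2+\frac{t(3a-2t-1)}{(t+2)(t+3)}=\frac{(3a+9)t+12}{(t+2)(t+3)}\le\frac{3a+9}{t+3}=V_t(t).$$
Thus $U\le V$ on the whole set. In particular $2=U_n(1)\le12(a+3)/(3n+13)$, which gives $a\ge n/2-5/6$. ∎

For $1\le s\le n$, define $\Psi_0(s)=0$ and
$$\Psi_{m+1}(s)=\max_{s\le r\le n}\big\{2f(x_r,x_s)+\Psi_m(r)\big\}.$$
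So $\Psi_m(s)$ is the largest sum of $2f$ along a chain of $m$ edges that runs backwards in the orbit and ends at $x_s$.

**Lemma 3.2.** Let $c_m=1-(3/4)^m$. For every $m\ge0$,
$$\Psi_m(s)\ge2c_m(n-s),\qquad1\le s\le n,\tag{3.5}$$
$$\Psi_{m+1}(s)\ge\frac{d^2(x_s,x_n)}{n-s}+c_m(n-s),\qquad1\le s<n.\tag{3.6}$$

*Proof.* Inequality (3.5) is trivial for $m=0$ and for $s=n$. Assume it for $m$, and let $N=n-s\ge1$ and $1\le h\le N$. Summing over $r=s+1,\dots,s+h$ and using (3.2), we get
$$h\Psi_{m+1}(s)\ge d^2(x_s,x_{s+h})+h+c_mh(2N-h-1).$$
The choice $h=N$ gives (3.6). The same inequality can be written as
$$d^2(x_s,x_{s+h})\le c_mh^2+\big[\Psi_{m+1}(s)-2c_mN-(1-c_m)\big]h.$$
By Lemma 3.1, applied to the orbit $x_s,\dots,x_n$, the bracket is at least $(1-c_m)(N/2-1)$. Hence
$$\Psi_{m+1}(s)\ge2c_mN+(1-c_m)N/2=2c_{m+1}N.\qquad∎$$

### 3.2. Order six is sufficient

**Proposition 3.3.** Let $f$ be a 6-cyclically monotone bifunction satisfying (R). Let $\lambda>0$, $x_0\in C$, $n\ge0$ and $x_i=(J^f_\lambda)^ix_0$. Then there is $z\in C$ such that
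$$f(x_n,z)+f(z,x_0)\ge0.$$

*Proof.* If $n=0$, or if $x_n=x_{n-1}$, then $z=x_0$ works. Otherwise we may assume that $\lambda=1$ and that (3.1) holds. To arrange this, replace $f$ by $\lambda f$, and then multiply $d$ by a constant and $f$ by its square.

Suppose that the conclusion fails. By Lemma 2.2 (ii), $f(x_n,z)\ge-d(x_n,z)$, so
$$f(z,x_0)<d(z,x_n)\quad\forall z\in C.\tag{3.7}$$
Define $Y\ge0$ and $S$ by
$$Y^2=2\sum_{s=1}^{n}d(x_s,x_n),\qquad S=n+\sum_{s=1}^n\Psi_4(s).$$
By (3.2) and (3.7),
$$d^2(x_0,x_t)\le\sum_{s=1}^t2f(x_s,x_0)\le Y^2,\qquad1\le t\le n.\tag{3.8}$$

**Step 1.** We bound $S$ from below. Since $c_4=175/256>2/3$, (3.5) gives
$$S\ge\tfrac23n^2.\tag{3.9}$$
Since $c_3=37/64>1/2$, (3.6) and the Cauchy–Schwarz inequality for sums give
$$S\ge n+\frac{n(n-1)}4+\sum_{s=1}^{n-1}\frac{d^2(x_s,x_n)}{n-s}\ge\frac{n^2}4+\frac{Y^4}{2n^2}.\tag{3.10}$$

**Step 2.** We bound $S$ from above, using a single resolvent step with parameter $n$. Let $w=J_n^fx_0$, $r=d(w,x_0)$ and $\varepsilon=d(w,x_n)$. Lemma 2.2 (ii), together with (3.7) and (3.8), gives
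$$r^2\le nf(w,x_0)<n\varepsilon,\qquad nf(w,x_t)\ge r(r-Y)\quad(1\le t\le n).$$
For each $s$, let $x_{t_4},x_{t_3},x_{t_2},x_{t_1},x_s$ be a chain that realizes $\Psi_4(s)$. Cyclic monotonicity for the six points $x_s,w,x_{t_4},x_{t_3},x_{t_2},x_{t_1}$ yields
$$2f(x_s,w)+\frac2n\,r(r-Y)+\Psi_4(s)\le0.$$
Sum over $s=1,\dots,n$. By (3.2), $\sum_s2f(x_s,w)\ge\varepsilon^2-r^2+n$. Hence
$$S\le2rY-r^2-\varepsilon^2\le2rY-r^2-\frac{r^4}{n^2}.$$
Now $r^4/n^2\ge\frac23r^2-\frac19n^2$ and $2rY-\frac53r^2\le\frac35Y^2$. Therefore
$$S\le\tfrac35Y^2+\tfrac19n^2.\tag{3.11}$$

**Step 3.** Put $\theta=Y^2/n^2$. From (3.9) and (3.11) we get $\theta\ge25/27$. From (3.10), (3.11) and $\theta^2/2\ge\theta-1/2$ we get $\theta\le65/72$. This is a contradiction, since $65/72<25/27$. ∎

We can now answer Question 1.2.

**Theorem 3.4.** Let $C$ be a nonempty subset of an Hadamard space, and let $f$ be a 6-cyclically monotone bifunction on $C$ satisfying (R). Let $\lambda>0$ and $T=J^f_\lambda$. Then, for all $x,y\in D(T)$ and $n\ge1$,
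$$d^2(Tx,T^ny)+d^2(Ty,T^nx)+d^2(x,Tx)+d^2(y,Ty)\le d^2(x,T^ny)+d^2(y,T^nx).\tag{3.12}$$
Consequently (1.1) holds, every orbit of $T$ is self-contracted, and
$$2d^2(T^nx,T^ny)+\sum_{i=0}^{n-1}\big[d^2(T^ix,T^{i+1}x)+d^2(T^iy,T^{i+1}y)\big]\le d^2(T^nx,y)+d^2(T^ny,x).\tag{3.13}$$
In particular, $T$ is asymptotically nonspreading.

*Proof.* Apply Proposition 3.3 to the orbits of $Tx$ and $Ty$, with $n-1$ steps. We obtain $z,w\in C$ such that
$$f(T^nx,z)+f(z,Tx)\ge0,\qquad f(T^ny,w)+f(w,Ty)\ge0.$$
Cyclic monotonicity for the six points $Tx,\ T^ny,\ w,\ Ty,\ T^nx,\ z$ then gives
$$f(Tx,T^ny)+f(Ty,T^nx)\le0.\tag{3.14}$$
Bounding both terms from below by (2.2), we get (3.12). Replacing $(x,y,n)$ by $(T^ix,T^iy,n-i)$ in (3.12) gives (1.1), and summing these instances over $i$ gives (3.13). Self-contractedness is the case $x=y$ of (1.1). ∎

**Remark 3.5.** By (2.2), $f(Tu,u)\ge0$ for $u\in C$. Thus (3.14) also follows from the cycle
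$$Tx,\ T^ny,\ T^{n-1}y,\ \dots,\ Ty,\ T^nx,\ \dots,\ T^2x,$$
provided that $f$ is $2n$-cyclically monotone. Theorem 3.4 removes this dependence on $n$.

### 3.3. Order five does not imply (1.1)

We first construct a planar gradient curve whose final direction is almost opposite to its total displacement. The construction rests on the fact that many small turns cost little speed, which also underlies the examples of Baillon [3] and Hundal [15]. We then place the curve and its mirror image on opposite faces of a prism.

**Lemma 3.6.** There exist a convex polygon $K\subset\mathbb R^2$ with an edge $[a,b]$, numbers $m,\tau>0$, and a function $\varphi=\varphi_0+m|\cdot|^2$, where $\varphi_0$ is a maximum of finitely many affine functions, such that:

(i) $K$ is invariant under the reflection $z\mapsto z^*$ in the perpendicular bisector of $[a,b]$;

(ii) the solution of $\dot\gamma\in-\partial\varphi(\gamma)$, $\gamma(0)=a$, stays in $K$ on $[0,\tau]$ and satisfies $\gamma(\tau)=b$;

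(iii) $\varphi'(b;a-b)+\varphi'(b;z-b)+\varphi'(z;a-z)<0$ for every $z\in K$.

*Proof.* We identify $\mathbb R^2$ with $\mathbb C$. The parameters are chosen in the following order: $N$ large, then $\eta>0$ small, then $m>0$ small.

**Step 1.** We define the curve. Let $g_0=\frac32+\frac{\mathrm i}{100}$ and $a_0=g_0+1$. Let $u=a_0/|a_0|=e^{\mathrm i\theta}$, where $0<\theta<\pi/2$. Put $\omega=(\pi-\theta)/N$ and
$$g_j=\big(e^{-\mathrm i\omega}\cos^2\omega\big)^{j-1},\qquad1\le j\le N.$$
Then $|g_0|>|g_1|>\dots>|g_N|$, and $\langle g_j-g_{j+1},g_{j+1}\rangle>0$ for $0\le j<N$. Moreover, $\langle g_j,u\rangle\le\cos\theta$ for $j\ge1$, and $g_N\to-u$ as $N\to\infty$.

Let $t_0=1$ and $t_j=\eta^{j-1}$ for $j\ge1$. For $0\le k\le N+1$, set
$$p_k=\sum_{r=k}^Nt_rg_r,\qquad v_k=\sum_{r=k}^Nt_r|g_r|^2,$$
and let $a=p_0$ and $b=p_{N+1}=0$. As $\eta\to0$, we have $a\to a_0$.

Since $\operatorname{Im}(g_j/a_0)<0$ for $1\le j\le N$, the points $p_1,\dots,p_N$ lie strictly on one side of the line through $a$ and $b$ when $\eta$ is small. Let $K$ be the convex hull of all the points $p_k$ and $p_k^*$. Then $[a,b]$ is an edge of $K$ and (i) holds. For small $\eta$ we have $|p_k|<3$, so $|z|\le6$ on $K$.

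**Step 2.** We define $\varphi$. For $0\le j\le N$, let $l_j(z)=\langle g_j,z-p_{j+1}\rangle+v_{j+1}$. Then $l_j(p_k)=v_k$ for $k\in\{j,j+1\}$, and otherwise
$$v_k-l_j(p_k)=\begin{cases}\sum_{k\le r<j}t_r\langle g_r-g_j,g_r\rangle,&k<j,\\[2pt]\sum_{j<r<k}t_r\langle g_j-g_r,g_r\rangle,&k>j+1.\end{cases}$$
The first sum is positive because $|g_r|>|g_j|$. The second is positive for small $\eta$, because its first term dominates. Put
$$q_j(z)=l_j(z)+m\langle z-p_j,z-p_{j+1}\rangle,\qquad\varphi=\max_jq_j.$$
For small $m$, we still have $q_j(p_k)=v_k$ for $k\in\{j,j+1\}$, and $q_j(p_k)<v_k$ otherwise.

The differences $q_k-q_j$ are affine, so $\varphi=q_k$ on $[p_{k+1},p_k]$. On that segment, $\nabla q_k$ is a multiple of $g_k$ with a factor in $[1-m,1+m]$. Hence the broken line $p_0p_1\cdots p_{N+1}$, suitably parametrized on a finite interval, solves $\dot\gamma\in-\partial\varphi(\gamma)$. This proves (ii).

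**Step 3.** We verify (iii). Write $o(1)$ for quantities that our choice of parameters makes arbitrarily small, uniformly in $j$ and $|z|\le6$. We have $\nabla q_j(z)=g_j+o(1)$ and
$$q_0(z)=\langle g_0,z\rangle-\tfrac12+o(1),\qquad q_j(z)=\langle g_j,z\rangle+o(1)\quad(j\ge1).$$
Only $q_N$ attains the maximum at $b$. Also, $\varphi'(z;a-z)=\langle\nabla q_j(z),a-z\rangle$ for some $j$ with $q_j(z)=\varphi(z)$. For this $j$, the left side of (iii) equals
$$\langle g_j,a_0\rangle-|a_0|-\langle g_j+u,z\rangle+o(1).\tag{3.15}$$

If $j\ge1$, then $q_j(z)\ge q_N(z)$ gives $\langle g_j+u,z\rangle\ge o(1)$. So (3.15) is at most $-|a_0|(1-\cos\theta)+o(1)$.

If $j=0$, then $q_0(z)\ge q_1(z)$ and $|z|\le6$ give $\operatorname{Re}z\ge0.88+o(1)$. The number $g_0+u$ has real part greater than $2.4$ and imaginary part in $(0,0.02)$. Hence $\langle g_0+u,z\rangle\ge1.99+o(1)$, whereas $\langle g_0,a_0\rangle-|a_0|<1.26$.

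In both cases (3.15) is negative. ∎

We now choose orthonormal coordinates $z=(z^{(1)},z^{(2)})$ such that $b=-a$, $z^*=(-z^{(1)},z^{(2)})$ and $K\subset\{z^{(2)}\ge0\}$. This changes $\varphi_0$ only by an affine function. Let $C=[-1,1]\times K$. For $p=(\xi,z)\in\mathbb R^3$, write $p^*=(-\xi,z^*)$. Put
$$P_1=(1,a),\qquad P_2=(-1,a),\qquad P_3=(-1,b),\qquad P_4=(1,b).$$
We call these four points the *corners*. We call the sets
$$[P_1,P_2],\qquad\{-1\}\times K,\qquad[P_3,P_4],\qquad\{1\}\times K$$
the *pieces*. Cyclically consecutive pieces meet in a single corner, and opposite pieces are disjoint.

**Lemma 3.7.** There exist a convex function $H:\mathbb R^3\to\mathbb R$ with $H(1,\cdot)=\varphi$ on $K$, and a Lipschitz function $\ell:\mathbb R^2\to\mathbb R$, such that the bifunction
$$f(p,q)=H'(p;q-p)+\ell(z)(\xi'-\xi),\qquad p=(\xi,z),\ q=(\xi',z')\in C,$$
is 5-cyclically monotone and satisfies $f(p^*,q^*)=f(p,q)$ and $f(P_1,P_2)>0$.

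*Proof.* **Step 1.** We define $H$ and $\ell$. Let
$$\Delta=B_\varphi(b,a)+\min_{z\in K}\big[B_\varphi(b,z)+B_\varphi(z,a)\big].$$
The minimum is attained by lower semicontinuity, and Lemma 3.6 (iii) says that $\Delta>2(\varphi(a)-\varphi(b))$. Since $\varphi(a)>\varphi(b)$, we can choose $\kappa>0$ with
$$2(\varphi(a)-\varphi(b))<4\kappa<\Delta.\tag{3.16}$$
Choose a Lipschitz function $\ell$ with $\ell(z^*)=-\ell(z)$ which equals $-\kappa$ near $a$ and $\kappa$ near $b$.

Let $\Phi_0$ be the largest convex function on $C$ with $\Phi_0(1,z)\le\varphi_0(z)$ and $\Phi_0(-1,z)\le\varphi_0(z^*)$. It is polyhedral, so it extends to a finite convex function on $\mathbb R^3$. The pieces are faces of $C$. Hence both inequalities are equalities, and $\Phi_0$ is affine on $[P_1,P_2]$ and on $[P_3,P_4]$. Set $\Phi=\Phi_0+m|z|^2$. Then
$$B_\Phi(p,q)\ge m|z'-z|^2.\tag{3.17}$$

Next, let $\alpha(\xi)=1-\xi^2$ and $\beta(z)=|a|^2-|z|^2+\Lambda z^{(2)}$. We take $\Lambda$ so large that $\beta>0$ at all vertices of $K$ other than $a$ and $b$. By strict concavity, $\beta>0$ on $K\setminus\{a,b\}$. Put
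$$\rho=\sqrt{\alpha^2+\beta^2},\qquad\psi=\rho-\alpha-\beta.$$
As a function of $(\alpha,\beta)$, this is the Fischer–Burmeister function [12], which is convex and nonincreasing in each variable. Hence $\psi$ is convex on $\mathbb R^3$, and it vanishes on the four pieces. If $p\in C$ is not a corner, the tangent inequality for that function gives
$$B_\psi(p,q)\ge\Big(1-\frac\alpha\rho\Big)(\xi'-\xi)^2+\Big(1-\frac\beta\rho\Big)|z'-z|^2,\tag{3.18}$$
with the coefficients evaluated at $p$.

Suppose that $p\ne q$ lie in $C$ and $B_\psi(p,q)=0$. Then $\psi$ is affine on $[p,q]$. Applying (3.18) at the midpoint, which is not a corner, we see that $\alpha\beta=0$ there. So the midpoint lies in a piece. Since the pieces are faces, we conclude:
$$p\ne q\ \text{ and }\ B_\psi(p,q)=0\quad\Longrightarrow\quad[p,q]\text{ lies in one piece.}\tag{3.19}$$

Let $H=\Phi+M\psi$ with $M>0$. For every $M$, we have $H(1,\cdot)=\varphi$ on $K$ and $f(p^*,q^*)=f(p,q)$. By (3.16),
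$$f(P_1,P_2)=\varphi(b)-\varphi(a)+2\kappa>0.$$
It remains to show that $f$ is 5-cyclically monotone for large $M$.

**Step 2.** For a cycle $p_i=(\xi_i,z_i)$, $i\in\mathbb Z/5\mathbb Z$, we have
$$\sum_if(p_i,p_{i+1})=W-\sum_iB_\Phi(p_i,p_{i+1})-M\sum_iB_\psi(p_i,p_{i+1}),\tag{3.20}$$
where $W=\sum_i\ell(z_i)(\xi_{i+1}-\xi_i)$.

Suppose that (3.20) is positive for some cycles along a sequence $M\to\infty$. Passing to a subsequence, we may assume that $p_i\to\bar p_i=(\bar\xi_i,\bar z_i)$ and $W\to\bar W$. Since $W$ is bounded, lower semicontinuity gives
$$B_\psi(\bar p_i,\bar p_{i+1})=0\quad\text{for all }i,\qquad\bar W\ge\sum_iB_\Phi(\bar p_i,\bar p_{i+1}).\tag{3.21}$$

*Case 1. All $\bar z_i$ equal one point $\bar z$.* If $\bar z\in\{a,b\}$, then $W=0$ for large $M$, so (3.20) is nonpositive. Otherwise, there is $c>0$ such that $1-\alpha/\rho\ge c$ at all $p_i$ for large $M$. Put $s=\sum_i|\xi_{i+1}-\xi_i|$ and $t=\sum_i|z_{i+1}-z_i|$, and let $L$ be a Lipschitz constant of $\ell$. Then
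$$W=\sum_i(\ell(z_i)-\ell(z_1))(\xi_{i+1}-\xi_i)\le Lst.$$
By (3.17) and (3.18), the expression (3.20) is at most $Lst-mt^2/5-Mcs^2/5$. This is nonpositive for large $M$, a contradiction.

*Case 2. The $\bar z_i$ are not all equal.* Then $\bar W>0$ by (3.17) and (3.21). By (3.19), each side of the limit cycle lies in one piece. Let $s_a$ and $s_b$ be the total signed increments of $\xi$ along the sides in $[P_1,P_2]$ and in $[P_3,P_4]$, respectively. Then $s_a+s_b=0$ and $\bar W=\kappa(s_b-s_a)$.

If some corner is not among the $\bar p_i$, then the cycle can enter and leave the segment containing that corner only through its other end. This forces $s_a=s_b=0$, which is impossible. So four of the five points are the corners. They are consecutive in the cycle, and consecutive corners share a piece. Hence they occur in the cyclic order $P_1P_2P_3P_4$ or in the reverse order. The fifth point lies in the piece that joins its two neighbours, since opposite pieces are disjoint.

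As $\bar W>0$, the order is $P_1P_2P_3P_4$ and $\bar W=4\kappa$. One of the passages from $P_2$ to $P_3$ and from $P_4$ to $P_1$ takes one step, and the other takes at most two. Each of them is a copy of a passage from $b$ to $a$ in $K$, with $\Phi$ corresponding to $\varphi$. Thus
$$\sum_iB_\Phi(\bar p_i,\bar p_{i+1})\ge\Delta>4\kappa=\bar W,$$
which contradicts (3.21). ∎

**Theorem 3.8.** There exist a Lipschitz 5-cyclically monotone mapping $A:\mathbb R^3\to\mathbb R^3$, a number $\lambda>0$, an integer $n\ge1$ and points $x,y\in\mathbb R^3$ such that $T=(I+\lambda A)^{-1}$ satisfies
$$\|Tx-T^ny\|^2+\|Ty-T^nx\|^2>\|x-T^ny\|^2+\|y-T^nx\|^2.\tag{3.22}$$
Thus (1.1) fails for the resolvent of the 5-cyclically monotone bifunction $\langle Ap,q-p\rangle$ on Euclidean $\mathbb R^3$, which satisfies (R).

*Proof.* Let $f$ be the bifunction of Lemma 3.7. For $\sigma\ge1$, give $\mathbb R^3$ the Euclidean norm
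$$\|(\xi,z)\|^2=\sigma^2\xi^2+|z|^2.$$
The bifunction $f$ does not depend on $\sigma$. By Lemma 2.3, all its resolvents are defined on the whole of $\mathbb R^3$. They commute with the isometry $p\mapsto p^*$. We first prove (3.22) for $T=J^f_\lambda$.

**Step 1.** Fix $\lambda$, and let $Q$ be the proximal mapping of $\lambda(\varphi+\iota_K)$, where $\iota_K$ is the indicator function of $K$. We claim that if $p_\sigma=(\xi_\sigma,z_\sigma)\in C$ tends to $(1,z)$ as $\sigma\to\infty$, then $Tp_\sigma\to(1,Qz)$. Here convergence is in coordinates.

Write $Tp_\sigma=(\xi'_\sigma,z'_\sigma)$. We have $\|Tp_\sigma-p_\sigma\|^2\le\lambda f(Tp_\sigma,p_\sigma)$, and $f$ is bounded. Hence $\xi'_\sigma\to1$. Testing the resolvent inequality at $(\xi'_\sigma,v)$, with $v\in K$, gives
$$\langle z_\sigma-z'_\sigma,v-z'_\sigma\rangle\le\lambda\big[H(\xi'_\sigma,v)-H(\xi'_\sigma,z'_\sigma)\big].$$
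Every cluster point $z'$ of $z'_\sigma$ therefore satisfies $\langle z-z',v-z'\rangle\le\lambda(\varphi(v)-\varphi(z'))$ for all $v\in K$. This means that $z'=Qz$, and the claim follows.

Now take $\lambda=\tau/k$. The claim gives $T^kP_1\to(1,Q^ka)$ as $\sigma\to\infty$. The curve of Lemma 3.6 (ii) also solves $\dot\gamma\in-\partial(\varphi+\iota_K)(\gamma)$, so $Q^ka\to b$ as $k\to\infty$ by Lemma 2.4 (i). Hence
$$\lim_{k\to\infty}\lim_{\sigma\to\infty}T^kP_1=P_4.\tag{3.23}$$

**Step 2.** The function $f(P_1,q)$ is the restriction of a sublinear function of $q-P_1$. So there is a linear functional $u$, independent of $k$ and $\sigma$, such that $u(q-P_1)\le f(P_1,q)$ on $C$, with equality at $q=P_2$. Let $\hat u$ represent $u$ in the chosen inner product. Its norm is bounded for $\sigma\ge1$.

Put $x=P_1+\lambda\hat u$, $y=x^*$ and $n=k+1$. Then $Tx=P_1$, and
$$\|Tx-T^ny\|^2-\|x-T^ny\|^2=\lambda\big[2u(T^ny-P_1)-\lambda\|\hat u\|^2\big].$$
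By (3.23), $T^ny=(T^kP_1)^*$ approaches $P_4^*=P_2$. The bracket therefore approaches $2f(P_1,P_2)>0$. Fix $k$, and then $\sigma$, so large that the bracket is positive. By symmetry, the left side is unchanged when $x$ and $y$ are exchanged. This proves (3.22) for $J_\lambda^f$.

**Step 3.** We pass to a Lipschitz mapping. For $p\in C$, let
$$A_0p=\{v:\langle v,q-p\rangle\le f(p,q)\ \ \forall q\in C\}.$$
This operator is 5-cyclically monotone. Its resolvents are the mappings $J_\mu^f$, which are everywhere defined, so it is maximal monotone. Its Yosida approximation $A=(A_0^{-1}+\varepsilon I)^{-1}$ is Lipschitz and 5-cyclically monotone.

By Lemma 2.4 (ii) and nonexpansiveness, each fixed power of $(I+\lambda A)^{-1}$ converges pointwise to the same power of $J^f_\lambda$ as $\varepsilon\to0$. So the strict inequality (3.22) persists for small $\varepsilon$. ∎

## 4. Application to optimization problems

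### 4.1. Minimization problem

Let $h:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. The bifunction $f(x,y)=h(y)-h(x)$ on $\operatorname{dom}h$ is cyclically monotone of every order. The proximal mapping of $\lambda h$ is defined on $X$ and satisfies (2.2) (see [2]). In this case the elementary argument of Remark 3.5 already gives the following.

**Corollary 4.1.** The proximal mapping of a proper convex lower semicontinuous function on an Hadamard space is asymptotically nonspreading.

Güler [13] found a convex function on $\ell^2$ with a proximal sequence that converges weakly but not strongly, and the step size can be taken constant. So the Picard iterates of a nonexpansive, asymptotically nonspreading mapping with a fixed point need not converge strongly. This behaviour is not visible in the two examples in [16], whose orbits become constant after two steps.

### 4.2. Monotone inclusions and nonlinear semigroups

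**Corollary 4.2.** Let $A$ be a maximal monotone and 6-cyclically monotone operator on a real Hilbert space. Then every resolvent $(I+\lambda A)^{-1}$ is asymptotically nonspreading. If $S(t)$ is the semigroup generated by $-A$, then for $x,y\in\overline{D(A)}$ and $t>0$ the function
$$s\mapsto\|S(s)x-S(t)y\|^2+\|S(s)y-S(t)x\|^2$$
is nonincreasing on $[0,t]$. In particular, every $S(t)$ is nonspreading and every trajectory is self-contracted.

*Proof.* On $C=D(A)$, put $f(x,y)=\sup_{u\in Ax}\langle u,y-x\rangle$. The supremum is finite by monotonicity, and $f$ is a 6-cyclically monotone bifunction. The point $(I+\lambda A)^{-1}x$ satisfies (2.2), so it equals $J_\lambda^fx$, and (R) holds. Apply Theorem 3.4, and pass to the limit in (1.1) using Lemma 2.4 (i). ∎

By Asplund's theorem [1], a bounded linear operator $L$ is 6-cyclically monotone when the numerical range of its complexification lies in the sector $|\arg\zeta|\le\pi/6$. Corollary 4.2 therefore applies to $A=\partial h+L$ for every such $L$ and every proper convex lower semicontinuous $h$. This includes variational inequalities for $L$ over closed convex sets, where $L$ need not be symmetric.

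**Remark 4.3.** Our results relate to earlier work as follows.

(i) For $n=1$, inequality (3.12) is the known firm nonspreading property of the resolvent [17, 18, 19]. Theorem 3.4 extends it to all $n$ under 6-cyclic monotonicity.

(ii) The self-contractedness results in [10, 23] use a function that decreases along the orbit. Theorem 3.4 needs no such function, and it compares two different orbits.

(iii) If $C$ is closed and convex and the resolvent in Theorem 3.4 has a fixed point, then taking $y$ to be that point in (3.13) shows that the resolvent is asymptotically regular. It then meets all the assumptions placed on the mapping $T$ in [16, Theorem 3.1], with $L=1$.

**Remark 4.4.** Theorem 3.4 concerns powers of one resolvent, and we make no claim about products with varying parameters. Theorems 3.4 and 3.8 determine the least order for (1.1) and for (3.12). For the weaker, asymptotically nonspreading property, Example 1.1 and Theorem 3.4 place the least order in $\{3,4,5,6\}$, and we have not determined it.
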